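\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\begin{document}
\title{A Short Proof of the Backlog Bound for Backpressure with Adaptive Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpressure with adaptive redundancy (BWAR) spends unused transmission opportunities on duplicate packets. Alresaini, Sathiamoorthy, Krishnamachari and Neely proved that it is stable for rates strictly inside the capacity region, with a backlog bound from which two terms are subtracted for deliveries made by duplicates. Their proof compares BWAR with a stationary randomized policy, whose existence is a separate theorem. We give a short, self-contained proof of the same bound that needs no such policy. It uses one linear inequality, read off from the definition of the capacity region, and one telescoping sum. The setting is that of the original proof: arrivals and channel states are i.i.d.\ over slots, the second-moment term in the bound is finite, and BWAR chooses a maximum-weight schedule for the undelivered backlog, its other preferences serving to break ties.
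\end{abstract}

\section{Introduction}

The backpressure rule of Tassiulas and Ephremides~\cite{TE} serves the links across which backlog falls most steeply. It achieves maximum throughput, but in a nearly empty network there is little backlog to show packets the way. Alresaini \emph{et al.}~\cite{BWAR} addressed this with backpressure with adaptive redundancy (BWAR), in which lightly loaded nodes spread low-priority copies of their packets. Their main result~\cite[Theorem~1]{BWAR} shows that, for i.i.d.\ arrivals and channels, the copies cost no throughput, and it bounds the average number of undelivered packets.

The proof in~\cite{BWAR} has two layers. The visible one is a Lyapunov drift calculation. Beneath it lies the capacity theorem of Neely, Modiano and Rohrs~\cite{NMR}, which represents a stabilizable rate vector by multi-commodity flows and realizes these flows by a stationary randomized policy. That policy is the benchmark against which the drift is estimated.

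In this paper we remove the second layer. Attach a fixed price to every queue, and value each packet at the price of the queue that holds it. In one slot, no strategy can lower the total value by more than the maximum backpressure weight computed from these prices. So if any strategy is stable, this maximum weight is on average at least the value that arrives. When the prices are set equal to the present backlog, this is exactly the inequality that the drift calculation needs.

The paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{BWAR}, in the setting of its original proof and with the same constants, from the definitions alone. No flow representation, convexity argument, randomized policy or drift theorem is used.
\item We note that the additive link weights printed in~\cite{BWAR} do not always implement the tie-breaking that they are meant to express and that the original proof relies on. For those weights taken literally, our argument still gives stability, with a larger constant.
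\end{itemize}
Squaring the queue recursion is classical, and the price inequality has a single-hop precedent in~\cite{HLL}. The simplification lies in showing that these two steps alone prove the whole multi-hop theorem.

Section~\ref{sec:model} describes the network and BWAR. Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:related} compares it with earlier arguments, and section~\ref{sec:conclusion} concludes.

\section{Backpressure and Adaptive Redundancy}
\label{sec:model}

We recall the model of~\cite{BWAR}. Time is slotted and there are $N$ nodes. Node $n$ keeps a queue for each destination, or commodity, $c\ne n$. Vectors $\bx=(x_n^c)$ are indexed by these queues, with the convention $x_c^c=0$. For $\bx\ge0$ we write $|\bx|=\sum_{n,c}x_n^c$ and $\|\bx\|^2=\bx\cdot\bx$. The vector $\bA(t)$ counts the packets that enter the network in slot $t$.

\subsection{Traditional Backpressure}
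\label{sec:basic}

The channel state $S(t)$ specifies the link capacities $\theta_{ab}(t)$ and the pairs of links that interfere. A \emph{schedule} offers to carry $\mu_{ab}^c\in\{0,1,2,\dots\}$ packets of commodity $c$ over each link $(a,b)$, $a\ne b$. It is \emph{feasible} if $\sum_c\mu_{ab}^c\le\theta_{ab}(t)$ on every link and no two interfering links are both used. A queue may hold fewer packets than it is offered service for. Lowering entries preserves feasibility, so the transfers actually made in a slot also form a feasible schedule.

Define the maximum weight
\begin{equation}
\label{eq:W}
W(\bx,S)=\max_{\mu\text{ feasible in }S}\ \sum_{a,b,c}(x_a^c-x_b^c)\,\mu_{ab}^c .
\end{equation}
It is nonnegative, since $\mu=0$ is feasible. Traditional backpressure chooses a maximizer with $\bx$ equal to the backlog.

\subsection{BWAR}
\label{sec:bwar}

BWAR keeps original packets in main queues $\bQ(t)$ and copies in duplicate buffers $\bD(t)$, each of size $D_{max}$. Copies receive only the service that originals leave unused. At the start of slot $t$, some originals are known to have been delivered through a copy and are due for deletion. Their numbers form an integer vector $\bG(t)$ with $0\le\bG(t)\le\bQ(t)$. The \emph{undelivered backlog} is
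\[
\bU(t)=\bQ(t)-\bG(t).
\]
The schedule $\mu(t)$ attains $W(\bU(t),S(t))$. Ties are broken first in favor of links that reach the destination, and then by duplicate differentials. Like the proof in~\cite{BWAR}, ours uses only that the maximum is attained; see also section~\ref{sec:additive}.

The scheduled output and input of a main queue are
\[
s_n^c(t)=\sum_b\mu_{nb}^c(t),\quad
r_n^c(t)=A_n^c(t)+\sum_a\mu_{an}^c(t).
\]
Actual transfers are at most the scheduled ones, so the queue dynamics \cite[Eq.~(17)]{BWAR} give
\begin{equation}
\label{eq:dyn}
Q_n^c(t+1)\le\max[U_n^c(t)-s_n^c(t),0]+r_n^c(t).
\end{equation}

\section{Mathematical Analysis}
\label{sec:analysis}

Throughout, the pairs $(S(t),\bA(t))$ are i.i.d.\ over slots, with $\E\bA(t)=\bl$. The system does not see the future: the state $(\bQ(t),\bG(t),\bD(t))$ at the start of slot $t$ is independent of $(S(t),\bA(t))$. The initial backlog is fixed, or more generally square integrable.

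\subsection{The Capacity Region}

A network is \emph{stable} if the time averages of its expected total backlog are bounded. As in~\cite{BWAR}, the \emph{capacity region} $\Lambda$ consists of the arrival rate vectors for which some scheduling and routing strategy stabilizes the network of section~\ref{sec:basic}.

\begin{lemma}
\label{lem:price}
If $\bl'\in\Lambda$, then for every fixed $\bx\ge0$,
\begin{equation}
\label{eq:price}
\E\,W(\bx,S(0))\ge\bx\cdot\bl'.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\bX(t)$ be the backlog of a stable network with arrivals $\bA'(t)$ of mean $\bl'$. Moving a packet of commodity $c$ from $a$ to $b$ lowers $\bx\cdot\bX$ by $x_a^c-x_b^c$. The transfers of slot $t$ therefore lower it by at most $W(\bx,S(t))$, and
\begin{equation}
\label{eq:path}
\bx\cdot\bX(T)\ge\sum_{t<T}\big[\bx\cdot\bA'(t)-W(\bx,S(t))\big].
\end{equation}
The right side has mean $T[\bx\cdot\bl'-\E W(\bx,S(0))]$. If \eqref{eq:price} failed, the expected backlog would grow at least linearly in $T$, contrary to stability.
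\end{IEEEproof}

\subsection{The Backlog Bound for BWAR}

Put $\beta(t)=\|\bs(t)\|^2+\|\br(t)\|^2$. Following~\cite{BWAR}, let $\bar U$, $\bar\beta$, $\overline{\Gamma^2}$ and $\overline{U.\Gamma}$ be the limits of $\frac1T\sum_{t<T}\E\{\cdot\}$ applied to
\[
|\bU(t)|,\quad \beta(t),\quad \|\bG(t)\|^2,\quad \bU(t)\cdot\bG(t),
\]
respectively. If the limits do not exist, take upper limits for the first two and lower limits for the last two. We assume $\bar\beta<\infty$, as is implicit in~\cite{BWAR}. This holds whenever arrivals and link capacities have finite second moments.

\begin{theorem}[Alresaini et al.~\cite{BWAR}]
\label{thm:main}
In the i.i.d.\ setting above, with $\bar\beta<\infty$, suppose that $(\lambda_n^c+\epsilon)_{n,c}\in\Lambda$ for some $\epsilon>0$. Then all queues are stable under BWAR as described in section~\ref{sec:bwar}, and
\begin{equation}
\label{eq:main}
\bar U\le\frac{\bar\beta-\overline{\Gamma^2}-2\,\overline{U.\Gamma}}{2\epsilon}.
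\end{equation}
\end{theorem}

\begin{IEEEproof}
We omit the argument $t$ where possible. All expectations below are finite, because $\bar\beta<\infty$ makes $\bs$ and $\br$ square integrable, and $\bQ(t+1)\le\bQ(t)+\br(t)$.

For $u,s,r\ge0$ we have
\[
(\max[u-s,0]+r)^2\le(u-s)^2+2ur+r^2 .
\]
Applying this to \eqref{eq:dyn} and adding over the queues,
\begin{equation}
\label{eq:square}
\|\bQ(t+1)\|^2\le\|\bU\|^2+\beta-2\,\bU\cdot(\bs-\br).
\end{equation}
The coefficient of $\mu_{ab}^c$ in $\bU\cdot(\bs-\br)$ is $U_a^c-U_b^c$, so by the choice of the schedule,
\[
\bU\cdot(\bs-\br)=W(\bU,S)-\bU\cdot\bA .
\]
Since $\bU$ is independent of $(S,\bA)$, we may apply Lemma~\ref{lem:price} to each value of $\bU$, with $\bl'=(\lambda_n^c+\epsilon)_{n,c}$. This gives
\begin{equation}
\label{eq:gain}
\E\{\bU\cdot(\bs-\br)\}\ge\epsilon\,\E|\bU| .
\end{equation}
Now substitute $\|\bU\|^2=\|\bQ(t)\|^2-\|\bG\|^2-2\,\bU\cdot\bG$ in \eqref{eq:square}, take expectations, and sum over $t<T$. The terms $\E\|\bQ(t)\|^2$ telescope, leaving
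\begin{multline}
\label{eq:finite}
\sum_{t<T}\E\big\{2\epsilon|\bU|+\|\bG\|^2+2\,\bU\cdot\bG\big\}\\
\le\E\|\bQ(0)\|^2+\sum_{t<T}\E\beta .
\end{multline}
Dividing by $T$ and letting $T\to\infty$ proves \eqref{eq:main}.

As $\bG$ has integer entries, $|\bQ|\le|\bU|+\|\bG\|^2$, so \eqref{eq:finite} also shows that the main queues are stable. The duplicate buffers are bounded by construction.
\end{IEEEproof}

\textbf{Remark:} The theorem does not depend on the convention chosen for $\Lambda$. Inequality \eqref{eq:price} passes to limits of rate vectors, so $\Lambda$ may be replaced by its closure. Moreover, if \eqref{eq:price} fails and $\bA'(t)$ is i.i.d., then \eqref{eq:path} and the strong law of large numbers give linear growth of the backlog almost surely, as well as in mean. This excludes each of the four notions of stability compared in~\cite{Neely}: rate, mean rate, steady state and strong. Any of them may thus be used to define $\Lambda$.

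\subsection{A Note on the Additive Link Weights}
\label{sec:additive}

This subsection is not needed for Theorem~\ref{thm:main}. In \cite[Eq.~(4)]{BWAR}, the tie-breaking preferences are encoded by adding small fractions to the differentials. With $\bx=\bU+\bD/(4D_{max})$, the resulting weights are
\[
w_{ab}^c=x_a^c-x_b^c+\tfrac12\,\mathbf 1\{b=c,\ U_a^c+D_a^c>0\}.
\]
It is stated there, and used in the proof, that a schedule optimal for $w$ is also optimal for the plain differentials. This can fail. Take empty duplicate buffers and two interfering links. The first reaches the destination, with capacity $3$ and differential $3$. The second reaches a relay, with capacity $1$ and differential $10$. The plain totals are $9$ and $10$, while $w$ gives $10.5$ and $10$. This is why we defined BWAR by explicit tie-breaking, as \cite[Sec.~IV-A]{BWAR} does for its implementation.

Suppose that $\mu(t)$ maximizes $\sum w_{ab}^c\mu_{ab}^c$ instead. We have
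\[
x_a^c-x_b^c\le w_{ab}^c\le U_a^c-U_b^c+\tfrac34 ,
\]
and $\sum\mu_{ab}^c\le|\bs|+|\br|\le\beta$ by integrality. Together with $\bx\ge\bU$, these give
\[
\bU\cdot(\bs-\br)\ge W(\bx,S)-\bx\cdot\bA-\tfrac34\beta .
\]
The vector $\bx$ is independent of $(S,\bA)$, so Lemma~\ref{lem:price} yields \eqref{eq:gain} with $\frac34\E\beta$ subtracted on the right. The rest of the proof is unchanged. This rule, which the argument of~\cite{BWAR} does not cover, is therefore stable under the same assumptions and satisfies \eqref{eq:main} with $\frac52\bar\beta$ in place of $\bar\beta$. We do not claim the original constant for it.

\section{Related Work}
\label{sec:related}

The quadratic analysis of backpressure originates with Tassiulas and Ephremides~\cite{TE}. Inequality \eqref{eq:square} and the telescoping sum are standard~\cite{NMR,GNT}. Theorem~\ref{thm:main}, and the idea of retaining the deletion terms in that sum, belong to Alresaini \emph{et al.}~\cite{BWAR}. Tolerance of bounded changes to the weights, as in section~\ref{sec:additive}, is also a familiar property of backpressure~\cite{NMR,GNT}.

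Our proof departs from~\cite{BWAR} at \eqref{eq:gain}. There, as in~\cite{GNT} and in later delay analyses such as~\cite{CYL}, this step comes from a stationary randomized policy that gives every queue a surplus of service simultaneously. The shortest derivation of such a policy known to us is that of Neely \cite[Lemma~2 and Theorem~6]{Neely}. It runs a stabilizing strategy, samples a uniformly random slot, and defines a new policy by the conditional law of the action given the network state. The new policy meets the rate constraints up to an error, which must then be sent to zero. Lemma~\ref{lem:price} avoids all of this construction. The drift involves only one weighted sum of the constraints at a time, and a single weighted sum can be bounded slot by slot by its maximum.

The closest precedent is the work of Halabian, Lambadaris and Lung~\cite{HLL}. Their Lemma~5 is the analogue of \eqref{eq:price} for single-hop multi-queue multi-server systems with finitely many channel states, and it too is derived from conservation of a weighted backlog. They go on to determine the facets of the stability polytope and to bound the delay of max-weight scheduling in that model. Lemma~\ref{lem:price} is a multi-hop, multi-commodity form of their inequality, and we claim no priority for the idea. Our proof needs neither a finite state space nor any geometry of the region.

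In the language of optimization, \eqref{eq:price} is weak duality. Huang and Neely~\cite{HN} use the Lagrange dual function to analyze max-weight under Markov dynamics. Ross, Bambos and Michailidis~\cite{RBM}, building on Armony and Bambos~\cite{AB}, treat max-weight type schedules directly on sample paths. They obtain rate stability for very general traffic, rather than a bound on the mean backlog.

\section{Conclusion and Future Work}
\label{sec:conclusion}

In the i.i.d.\ setting of~\cite{BWAR}, the stability and backlog bound of BWAR follow from two elementary steps: summing a fixed linear function of the backlog under a stabilizing strategy, and summing the squared backlog under BWAR. The structure theory of the capacity region plays no part.

Two questions remain. The proof gives no lower bound on $\overline{\Gamma^2}+2\,\overline{U.\Gamma}$, so quantifying the gain from duplicates would require a specific model of mobility and acknowledgment. We also do not know whether the factor $\frac52$ for the additive weights can be reduced to $1$.

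\end{document}
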